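# A short derivation of the bias and covariance of the split Landy–Szalay estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pair-count estimates of the galaxy two-point correlation function become much cheaper if random–random pairs are counted only inside subcatalogs of the random catalog. Keihänen et al. (2019) showed that, to second order in the count fluctuations, this changes a single Poisson term in the bias and covariance of the Landy–Szalay estimator. We give a shorter proof. When the pair weight is centered, the numerator of the estimation error becomes a sum of four uncorrelated terms. Splitting affects only one of them, whose covariance is inversely proportional to the number of pairs used. The argument needs no microcells and no enumeration of triplets or quadruplets, and it allows arbitrary galaxy clustering. The optimal subcatalog size then follows from the Cauchy–Schwarz inequality.

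**Key words.** large-scale structure of Universe – methods: statistical – methods: analytical

## 1. Introduction

The two-point correlation function $\xi$ of a galaxy survey is measured by comparing a data catalog $D$ of $N_d$ objects with a random catalog $R$ of $N_r$ objects. Let $dd$, $dr$, and $rr$ be the data–data, data–random, and random–random counts in a separation bin, each divided by the number of pairs considered. The estimator of Landy & Szalay (1993; LS) is

$$
\hat\xi=\frac{dd-2\,dr+rr}{rr}. \tag{1}
$$

For $N_r\gg N_d$, most of the computing time goes into $rr$. The split method divides $R$ into $M_s$ subcatalogs of size $N_r'=N_r/M_s$ and forms $rr$ from pairs within a subcatalog, while $dr$ still uses all of $R$. The idea appears in Landy & Szalay (1993) and in Slepian & Eisenstein (2015), who found the optimal subcatalog size.

Keihänen et al. (2019; hereafter K19) gave the error analysis. Their main result is that splitting preserves the cancellation of edge effects, and that its only effect on the second-order bias and covariance is to enlarge the random–random Poisson term. They calculate the covariances among the counts by sorting microcell configurations into quadruplets, triplets, and pairs. The cancellations appear when these covariances are combined. Keihänen et al. (2022) also work from count covariances to obtain the dependence on the size of the random catalog. Earlier, Szapudi & Szalay (1999) proved the edge cancellation for unclustered data and $N_r\to\infty$ using factorial moments.

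Here we make the cancellation in Eq. (1) itself, before taking any expectation, so that the covariances among the counts are never needed. The tools are classical. The centering is the decomposition of Hoeffding (1948). Averages over a balanced subset of pairs were studied by Blom (1976) and Brown & Kildea (1978). Gretton et al. (2012) use the fact that centering leaves a combination of the form $dd-2\,dr+rr$ unchanged. Our contribution is to apply these ideas to the ratio (1) with clustered data, where they treat the standard and split estimators in one step. We use no result from these papers without proof.

Section 2 derives the bias and covariance, and Sect. 3 applies them to the split method and optimizes it. The proof of the main result consists of Sects. 2.2, 2.3, and 3.1. We conclude in Sect. 4.

## 2. Bias and covariance for a finite random catalog

### 2.1. General setting

Let $\mu$ be a probability distribution on the survey volume; in K19 it is uniform. The random objects $y_a$ are independent draws from $\mu$ and are independent of $D$. The galaxies $x_i$ are labeled in random order, and each has distribution $\mu$, which says that the mean density contrast is zero. Their joint distribution is otherwise arbitrary. The sizes $N_d,N_r\ge2$ are fixed. We write $x,x'$ for two distinct galaxies and $y,y'$ for two distinct random objects.

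Let $\Theta(x,y)=\Theta(y,x)$ be one if the pair falls in the bin and zero otherwise. Define

$$
G^{\rm p}=\langle\Theta(y,y')\rangle>0,\qquad h=\Theta/G^{\rm p},\qquad 1+\xi=\langle h(x,x')\rangle .
$$

Subscripts 1 and 2 refer to two bins, either equal or disjoint, and are omitted when the bins coincide. A common factor cancels in Eq. (1), so we take $dd$, $dr$, and $rr$ to be averages of $h$ over the respective pairs.

For $rr$ we allow any fixed list of $n$ distinct pairs of labels that is **balanced**, meaning that every random object occurs in the same number of pairs. The standard and split methods both use balanced lists.

### 2.2. Centering the pair weight

Define $e$ and $k$ by

$$
e(x)=\int h(x,y)\,d\mu(y)-1,\qquad h(x,y)=1+e(x)+e(y)+k(x,y). \tag{2}
$$

Then $k$ is symmetric, and

$$
\int e\,d\mu=0,\qquad \int k(x,y)\,d\mu(y)=0\quad\text{for every }x. \tag{3}
$$

Let $F$, $C$, and $S$ be the averages of $k$ over the data–data pairs, the data–random pairs, and the listed random–random pairs. Let $E_d$ and $E$ be the averages of $e$ over $D$ and over $R$. Averaging Eq. (2) gives

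$$
dd=1+2E_d+F,\qquad dr=1+E_d+E+C,\qquad rr=1+2E+S. \tag{4}
$$

The last equation is the only place where balance is used. The first shows that $\langle F\rangle=\xi$.

By Eq. (4), the numerator of Eq. (1) is $F-2C+S$. Hence, whenever $rr\neq0$, we have the exact identity

$$
\boxed{\;\hat\xi-\xi=\frac{L}{1+\gamma},\qquad L=(F-\xi)-2C+(1-\xi)S-2\xi E,\qquad \gamma=2E+S.\;} \tag{5}
$$

Both $\gamma=rr-1$ and $L=(dd-1-\xi)-2(dr-1)+(1-\xi)\gamma$ are linear in the deviations of the counts from their means. The expansion of $\hat\xi-\xi$ to second order in these deviations is therefore $L-L\gamma$. As in K19, bias and covariance always mean their values to this order, which we indicate by $\doteq$:

$$
\langle\hat\xi\rangle-\xi\doteq-\langle L\gamma\rangle,\qquad {\rm Cov}(\hat\xi_1,\hat\xi_2)\doteq\langle L_1L_2\rangle. \tag{6}
$$

Some such convention is necessary, because $rr$ can vanish with positive probability. We evaluate the right-hand sides exactly.

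### 2.3. Four uncorrelated terms

The quantities $F-\xi$, $C$, $S$, and $E$ have zero mean. Any two different ones are uncorrelated, in the same or in different bins, for the following reasons.

1. $F$ depends only on $D$, so it is independent of $S$ and $E$.
2. By Eq. (3), $C$ has zero mean at fixed $D$ and also at fixed $R$. It is therefore uncorrelated with $F$, $S$, and $E$.
3. Multiply $k_1(y_a,y_b)$ by $e_2(y_c)$, or by $k_2$ evaluated on a different pair. One of $y_a,y_b$ is absent from the second factor, and integrating over it gives zero. In particular, $\langle S_1E_2\rangle=0$.

Set $T_{12}=\langle e_1(y)e_2(y)\rangle$ and $P_{12}=\langle k_1(y,y')k_2(y,y')\rangle$. The terms of $E$ are independent, and by item 3 the terms of $S$ are uncorrelated. Thus

$$
\langle E_1E_2\rangle=\frac{T_{12}}{N_r},\qquad \langle S_1S_2\rangle=\frac{P_{12}}{n}. \tag{7}
$$

Inserting Eq. (5) into Eq. (6), all cross terms vanish and we obtain

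$$
\langle\hat\xi\rangle-\xi\doteq(\xi-1)\frac{P}{n}+4\xi\frac{T}{N_r}, \tag{8}
$$

$$
{\rm Cov}(\hat\xi_1,\hat\xi_2)\doteq{\rm Cov}(F_1,F_2)+4\langle C_1C_2\rangle+(1-\xi_1)(1-\xi_2)\frac{P_{12}}{n}+4\xi_1\xi_2\frac{T_{12}}{N_r}. \tag{9}
$$

Neither $F$ nor $C$ involves the list of random pairs. **The list therefore enters the bias and covariance only through $P_{12}/n$.**

### 2.4. Poisson, edge, and $q$ terms

We now express these results in the notation of K19. Let $G^{\rm t}_{12}=\langle\Theta_1(y',y)\Theta_2(y'',y)\rangle$ for three distinct random objects. Integrating over $y'$ and $y''$ gives $G^{\rm t}_{12}=G^{\rm p}_1G^{\rm p}_2(1+T_{12})$. Equations (2) and (3) also give $1+2T_{12}+P_{12}=\langle h_1(y,y')h_2(y,y')\rangle=\delta_{12}/G^{\rm p}_1$. Hence

$$
T_{12}=\frac{G^{\rm t}_{12}}{G^{\rm p}_1G^{\rm p}_2}-1,\qquad P_{12}=\frac{\delta_{12}}{G^{\rm p}_1}-\frac{2G^{\rm t}_{12}}{G^{\rm p}_1G^{\rm p}_2}+1 .
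$$

The edge and Poisson terms of K19 are thus

$$
t^{\rm r}_{12}=\frac{T_{12}}{N_r},\quad p^{\rm c}_{12}=\frac{P_{12}}{N_dN_r},\quad p^{\rm r}_{12}=\frac{2P_{12}}{N_r(N_r-1)},\quad p^{{\rm r}\prime}_{12}=\frac{2P_{12}}{N_r(N_r'-1)}. \tag{10}
$$

In $\langle C_1C_2\rangle$, products involving two different random objects vanish by Eq. (3). The remaining products give

$$
\langle C_1C_2\rangle=\frac{P_{12}+(N_d-1)Q_{12}}{N_dN_r},\qquad Q_{12}=\langle k_1(x,y)k_2(x',y)\rangle . \tag{11}
$$

For unclustered, that is independent, galaxies, $Q_{12}=0$.

The matrix $Q$ is the exact form of a "$q$ term" of K19. Their mean correlation $\xi_{12}$ between the ends of a triplet is defined by $\langle h_1(x,y)h_2(x',y)\rangle=(1+T_{12})(1+\xi_{12})$. By Eqs. (2) and (3), the left side equals $1+\langle e_1(x)e_2(x')\rangle+T_{12}+Q_{12}$, so

$$
Q_{12}=(1+T_{12})\,\xi_{12}-\langle e_1(x)e_2(x')\rangle . \tag{12}
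$$

The last term is a correlation between unconnected pairs, which K19 neglect. Without it, $Q_{12}/N_r=\xi_{12}q^{\rm r}_{12}$, where $q^{\rm r}_{12}=(1+T_{12})/N_r$. We keep $Q$ exact.

## 3. Split random catalog

### 3.1. Bias and covariance of the split estimator

In the standard method, each random object occurs in $N_r-1$ pairs, so $n=\frac12N_r(N_r-1)$ and $P_{12}/n=p^{\rm r}_{12}$. In the split method, with $N_r'\ge2$, each occurs in $N_r'-1$ pairs, so $n=\frac12N_r(N_r'-1)$ and $P_{12}/n=p^{{\rm r}\prime}_{12}$. Equations (8)–(11) now give the main result of K19.

**Theorem.** *For any survey geometry and any galaxy clustering in the setting of Sect. 2.1,*

$$
\langle\hat\xi^{\rm split}\rangle\doteq\xi+(\xi-1)\,p^{{\rm r}\prime}+4\xi\,t^{\rm r}, \tag{13}
$$

$$
\begin{aligned}
{\rm Cov}(\hat\xi^{\rm split}_1,\hat\xi^{\rm split}_2)\doteq{}&{\rm Cov}(F_1,F_2)+4p^{\rm c}_{12}+(1-\xi_1)(1-\xi_2)\,p^{{\rm r}\prime}_{12}\\
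&+4\xi_1\xi_2\,t^{\rm r}_{12}+4\,\frac{N_d-1}{N_dN_r}\,Q_{12}.
\end{aligned} \tag{14}
$$

*The standard estimator obeys the same formulas with $p^{\rm r}$ in place of $p^{{\rm r}\prime}$. In particular,*

$$
{\rm Cov}(\hat\xi^{\rm split}_1,\hat\xi^{\rm split}_2)-{\rm Cov}(\hat\xi^{\rm LS}_1,\hat\xi^{\rm LS}_2)\doteq(1-\xi_1)(1-\xi_2)\,\bigl(p^{{\rm r}\prime}_{12}-p^{\rm r}_{12}\bigr). \tag{15}
$$

Equations (13) and (15) are Eqs. (24) and (26) of K19. The difference (15) is positive semidefinite, because $P$ is a covariance matrix and $N_r'\le N_r$. The edge term $t^{\rm r}$ is always multiplied by $\xi$, so it drops out at $\xi=0$ for every split factor.

The term ${\rm Cov}(F_1,F_2)$ is the covariance for an infinite random catalog and is common to both methods. K19 approximate it by neglecting higher-order correlations. The theorem does not need that approximation, but we recover it in Appendix A.

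The same argument shows why it is worse to dilute $R$, that is, to form $rr$ from a single subset of $N_r'$ objects. That list is not balanced. In the expression for $rr$ in Eq. (4), $E$ is replaced by the average $E'$ over the subset, so $L$ gains the term $2(1-\xi)(E'-E)$. This term is uncorrelated with $F$, $C$, and $S$ as in Sect. 2.3, and with $E$ because $\langle E_1'E_2\rangle=T_{12}/N_r$. Equation (9) therefore gains

$$
4(1-\xi_1)(1-\xi_2)\,T_{12}\left(\frac1{N_r'}-\frac1{N_r}\right),
$$

an edge term that survives at $\xi=0$.

### 3.2. Optimal cost and variance

Let $n_c=N_dN_r$. A data–random pair and a random–random pair have the same distribution, so they are equally likely to lie within the largest separation counted. Apart from the fixed cost of $dd$, the pair-counting cost is thus proportional to $n_c+n$.

By Eqs. (9) and (11), the variance added by the finite random catalog in one bin is

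$$
\Delta{\rm var}=\frac{A}{n_c}+\frac{B}{n},\qquad A=4\bigl[P+(N_d-1)Q+N_d\,\xi^2T\bigr],\qquad B=(1-\xi)^2P .
$$

Both coefficients are independent of $N_r$ and $N_r'$. They are nonnegative, since $A/n_c=4\langle C^2\rangle+4\xi^2\langle E^2\rangle$. The Cauchy–Schwarz inequality gives

$$
(n_c+n)\,\Delta{\rm var}\ \ge\ \bigl(\sqrt A+\sqrt B\bigr)^2. \tag{16}
$$

For $A,B>0$, equality holds exactly when $n/n_c=\sqrt{B/A}$, that is, when

$$
N_r'-1=2N_d\sqrt{B/A}. \tag{17}
$$

Up to the rounding of catalog sizes to admissible integers, this choice minimizes both the variance at fixed cost and the cost at fixed variance.

In the limit of no clustering, $A=4P$ and $B=P$. The bound is then $9P$, attained at $N_r'=N_d+1$. The choice $N_r'=N_d$ exceeds it by only $2P/[N_d(N_d-1)]$. Neglecting 1 against the catalog sizes, as K19 do, the optimum is

$$
M_s=M_r:=N_r/N_d ,
$$

so each subcatalog should be as large as the data catalog. In units of $\frac12N_d^2$, the total number of pairs then falls from $(1+M_r)^2$ to $1+3M_r$, a factor of about 17 for $M_r=50$.

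For clustered data, dropping the $Q$ and $T$ terms from $A$ turns Eq. (17) into $N_r'\approx|\xi-1|N_d$, which is Eq. (32) of K19. Equation (17) itself retains these terms.

## 4. Conclusions

The result of K19 follows from the identity (5) and the zero-mean property (3). Every random object has the same weight in $rr$ as in $dr$, so the one-point function $e$ cancels from the numerator of the estimator in every realization. Splitting changes only the average $S$. Its terms are uncorrelated with each other and with the other three contributions to the error, so only their number matters.

The proof applies to any selection function $\mu$ and any balanced list of random pairs. Like the original result, it concerns the bias and covariance to second order in the count fluctuations.

## Appendix A: The data term in the approximation of K19

This appendix is not used in the main text. We write $\simeq$ for equality under the approximations of K19. These neglect correlations between disjoint groups of galaxies, set the connected three- and four-point functions to zero, and treat $\xi$ as constant within a bin.

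Put $m_i=1+\xi_i$. For distinct galaxies $x,x',x''$,

$$
\begin{aligned}
\langle h_1(x,x')h_2(x,x')\rangle&=\delta_{12}\,m_1/G^{\rm p}_1,\\
\langle h_1(x,x')h_2(x,x'')\rangle&\simeq(1+T_{12})(1+\xi_1+\xi_2+\xi_{12}),\\
\langle h_1(x,x')e_2(x)\rangle&\simeq m_1T_{12}.
\end{aligned}
$$

Following K19, define

$$
t_{12}=\frac{T_{12}}{N_d},\qquad q_{12}=\frac{1+T_{12}}{N_d},\qquad p_{12}=\frac{2}{N_d(N_d-1)}\left[\frac{\delta_{12}}{m_1G^{\rm p}_1}-1-2T_{12}\right].
$$

Each galaxy pair shares exactly one member with $2(N_d-2)$ other pairs. Therefore

$$
{\rm Cov}(dd_1,dd_2)\simeq m_1m_2\,(p_{12}+4t_{12})+4\,\frac{N_d-2}{N_d-1}\,(\xi_{12}-\xi_1\xi_2)\,q_{12},
$$

while ${\rm Cov}(dd_1,E_{d,2})\simeq2m_1t_{12}$ and ${\rm Cov}(E_{d,1},E_{d,2})\simeq t_{12}$. Since $F=dd-2E_d-1$ and $m_1m_2-m_1-m_2+1=\xi_1\xi_2$, we find

$$
{\rm Cov}(F_1,F_2)\simeq m_1m_2\,p_{12}+4\xi_1\xi_2\,t_{12}+4\,\frac{N_d-2}{N_d-1}\,(\xi_{12}-\xi_1\xi_2)\,q_{12}.
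$$

Substituting this and $Q_{12}/N_r\simeq\xi_{12}q^{\rm r}_{12}$ into the theorem gives Eq. (18) of K19 for the standard estimator. For the split estimator it gives their Eq. (25) together with the two $q$ terms. Those terms are omitted from Eq. (25) as printed, but are required for consistency with their Eqs. (18) and (26).
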